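# A Short Convergence Proof for Byzantine-Resilient Zero-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of non-convex convergence for CyBeR-0, the Byzantine-resilient zero-order method of Egger, Bakshi and Bitar. Their main theorem is false as printed. We prove it in repaired form and show by counterexamples that none of the repairs can be omitted. The proof uses no Johnson–Lindenstrauss embedding and yields a stronger result. It allows any number of perturbation directions, has no failure probability, and gives an error floor independent of the model dimension.

## 1. Introduction

In federated learning, clients train a common model by sending updates to a federator (McMahan et al., 2017). The updates can be very large, and some senders may be malicious. CyBeR-0 (Egger, Bakshi and Bitar, 2025; EBB below) addresses both problems. Clients report finite differences along $\nu$ shared random directions in $\mathbb R^d$, and the federator robustly aggregates these $\nu$-dimensional reports. Our subject is the main convergence result for this method, Theorem 5.7 of EBB.

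**Byzantine adversaries.** Allouah et al. (2023) measure the quality of an aggregation rule by a coefficient $\kappa$. They show that robust gradient descent reaches squared gradient norm $O(\kappa\zeta^2)$, where $\zeta$ measures heterogeneity. Allouah et al. (2024) treat local steps. Some error floor is unavoidable: with $b$ adversaries among $n$ clients, it is $\Omega(\zeta^2b/n)$ in the worst case (Karimireddy et al., 2022).

**Data heterogeneity.** Wang et al. (2024) control local steps through a pseudo-Lipschitz constant $D$, which can be much smaller than the smoothness constant $L$. EBB adopt this model. We keep the dependence on $D$, and we follow both papers in separating the motion of the average local model from the spread around it.

**Zero-order optimization.** The mean of a spherical finite-difference estimate is a smoothed gradient (Flaxman et al., 2005). Shamir (2017) bounds its second moment by concentration, and Akhavan et al. (2023) do so by the Poincaré inequality on the sphere. We use their idea with the corresponding inequality on the ball.

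**Aggregation after compression.** Gupta et al. (2025) combine robust aggregation with a shared sparsification mask. Zuo et al. (2026) compute aggregation weights from projections of fully transmitted gradients. Shestakov et al. (2026) score sketched gradients against a trusted reference gradient. Like us, they evaluate inner products in the sketch space and control the lifted step by an operator norm. These works study other algorithms, and we know of no other proof for the setting of EBB's theorem.

**Our contribution.** EBB's argument uses four nested lemmas, sixteen auxiliary constants and a union bound over embeddings. We replace it by three short lemmas.

- **A correct statement.** The printed bound tends to zero with the learning rate, which an example with three clients rules out. It therefore cannot be proved verbatim. Corollary 4.8 is the repaired theorem, with EBB's own constants. Proposition 4.9 shows that each repair is needed.
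- **No embedding.** We apply Cauchy–Schwarz to the aggregation error in $\mathbb R^\nu$, where the factors $d/\nu$ and $\nu/d$ cancel. The resulting Theorem 4.6 holds for every $\nu\ge1$ and implies the repaired theorem.
- **One estimate for all errors.** A client's report is linear in its loss. One second-moment bound, applied to averages and differences of losses, handles noise, heterogeneity and smoothing together.

## 2. System Model and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\operatorname{Var}(x)=\mathbb E\|x-\mathbb Ex\|^2$. Throughout, $z$ is uniform on the unit sphere of $\mathbb R^d$ and $u$ is uniform in the unit ball. A bar denotes an average over the honest clients.

**Learning objective.** Of the $n$ clients, $b<n/2$ are Byzantine. The others form the set $\mathcal H$, of size $h=n-b$. Client $i$ has a loss $F_i:\mathbb R^d\to[0,\infty)$. The objective is $F=\frac1h\sum_{i\in\mathcal H}F_i$, with infimum $F^\star$. A mini-batch of client $i$ defines a random $C^1$ loss $f$ with $\mathbb E\nabla f=\nabla F_i$.

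**Adversarial model.** Byzantine messages may be arbitrary measurable functions of everything that happens up to the end of the current global epoch. As in EBB's analysis, directions and mini-batches are fresh, mutually independent draws. In particular, the adversary cannot predict those of later global epochs.

**Definition 2.1 (Two-point estimate).** For $\mu>0$, let
$$g(f,w,z)=\frac d{2\mu}\big(f(w+\mu z)-f(w-\mu z)\big).$$
For $\mu=0$, let $g(f,w,z)=d\langle\nabla f(w),z\rangle$.

**Definition 2.2 (Robust aggregation; Allouah et al., 2023).** A rule $R:(\mathbb R^\nu)^n\to\mathbb R^\nu$ is $(b,\kappa)$-robust if, for all inputs and every set $\mathcal H$ of size $n-b$,
$$\|R(v^1,\dots,v^n)-\bar v\|^2\le\frac\kappa h\sum_{i\in\mathcal H}\|v^i-\bar v\|^2 .$$

## 3. Overview of CyBeR-0

We study EBB's Algorithm 1 with learning rate $\eta$ and a $(b,\kappa)$-robust rule $R$. Global epoch $t\in\{1,\dots,T\}$ starts from the model $w_t$ and has three stages.

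- **Directions.** For each local epoch $\ell\le K$, all parties share a matrix $Z_\ell\in\mathbb R^{d\times\nu}$. Its columns $z_{\ell,1},\dots,z_{\ell,\nu}$ are independent copies of $z$.
- **Local epochs.** Honest client $i$ starts at $w^i_1=w_t$. In step $\ell$ it draws a mini-batch loss $f^i_\ell$ and computes
$$v^i_\ell=\tfrac1\nu\big(g(f^i_\ell,w^i_\ell,z_{\ell,r})\big)_{r\le\nu},\qquad w^i_{\ell+1}=w^i_\ell-\eta Z_\ell v^i_\ell .$$
- **Aggregation.** The federator receives all reports and sets
$$w_{t+1}=w_t-\eta\sum_{\ell\le K}Z_\ell R(v^1_\ell,\dots,v^n_\ell).$$

## 4. Convergence Analysis

**Challenges and novelty.** The aggregation error $e\in\mathbb R^\nu$ is chosen after $Z$ is revealed, so $Ze$ is neither centered nor small. Its squared norm can be $d/\nu$ times larger than the corresponding error in a first-order method. However, the first-order term of the descent inequality involves only
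$$\langle\nabla F,Ze\rangle=\langle Z^\top\nabla F,e\rangle .$$
The adversary has no control over $Z^\top\nabla F$, whose mean square is exactly $(\nu/d)\|\nabla F\|^2$. This cancels the factor $d/\nu$. The norm of $Ze$ enters only the term of order $\eta^2$.

We use EBB's four assumptions, for honest clients and all arguments.

**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2 (Variance).** The mini-batch losses of client $i$ satisfy $\mathbb E\|\nabla f(w)-\nabla F_i(w)\|^2\le\sigma^2$.

**Assumption 4.3 (Gradient divergence).** $\frac1h\sum_{i\in\mathcal H}\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2$.

**Assumption 4.4 (Pseudo-Lipschitz).** $\big\|\frac1h\sum_{i\in\mathcal H}\nabla F_i(w^i)-\nabla F(\bar w)\big\|^2\le\frac{D^2}h\sum_{i\in\mathcal H}\|w^i-\bar w\|^2$.

Assumption 4.3 is the averaged, weaker form of EBB's condition. They write Assumption 4.4 with sums over all clients but apply it over $\mathcal H$, as we do. By Assumption 4.1, it always holds with $D=L$.

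The proof uses three classical facts.

**Proposition 4.5.** Let $\psi\in C^1(\mathbb R^d)$, and let $N$ be a $d\times m$ matrix with independent standard normal entries. Then:

1. $d\,\mathbb E[z\psi(z)]=\mathbb E\nabla\psi(u)$.
2. $d\operatorname{Var}(\psi(z))\le\mathbb E\|\nabla\psi(u)\|^2$.
3. $\mathbb E\|N\|^2\le(\sqrt d+\sqrt m)^2+1$.

Part 1 is the divergence theorem. Part 2 says that the first nonzero Steklov eigenvalue of the unit ball is $1$ (see Girouard and Polterovich, 2017). We recall its proof in Appendix A.5. Part 3 combines $\mathbb E\|N\|\le\sqrt d+\sqrt m$ (Vershynin, 2018, Theorem 7.3.1) with $\operatorname{Var}\|N\|\le1$, an instance of the Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20).

Put
$$\rho=d/\nu,\qquad\lambda=\max\{1,\rho\},\qquad M=\max\{K,\rho\},\qquad s^2=\zeta^2+\sigma^2,$$
$$\Phi=F(w_1)-F^\star,\qquad\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2 .$$
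All proofs appear in Appendix A.

**Theorem 4.6 (General non-convex losses).** Let Assumptions 4.1–4.4 hold, and let $\eta LM\le1/32$. For every $\nu\ge1$ and $\mu\ge0$,
$$\mathcal G_T\le\frac{4\Phi}{\eta KT}+28\kappa s^2+12L^2\mu^2+96\,\eta L\lambda\Big(\frac{\sigma^2}h+K\kappa s^2\Big)+112\,\eta^2KMD^2s^2 .$$

Taking $\eta$ and $\mu^2$ of order $T^{-1/2}$ gives $\mathcal G_T\le28\kappa s^2+O(T^{-1/2})$. The trimmed mean has $\kappa=O(b/n)$ when $b/n$ stays away from $1/2$ (Allouah et al., 2023). For $\sigma=0$, the floor then matches the lower bound of Karimireddy et al. (2022), even with a single direction.

For Lipschitz losses, the learning rate need not depend on $d/\nu$. The next result is our counterpart of EBB's secondary result, their Theorem 5.9.

**Theorem 4.7 (Lipschitz losses).** Let Assumptions 4.1 and 4.2 hold, let each honest $F_i$ be $G$-Lipschitz, and put $\Gamma^2=G^2+\sigma^2$. If $\eta LK\le1/16$, then
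$$\mathcal G_T\le\frac{2\Phi}{\eta KT}+2\kappa\Gamma^2+4L^2\mu^2+\eta L(12M+16K\kappa\lambda)\Gamma^2 .$$

**The published statement.** Fix $\Delta\in(0,1)$. Let $\epsilon^2=\frac{64}\nu\log\frac{2(h-1)TK}\Delta$ and $\epsilon'=\frac{1+\epsilon}{1-\epsilon}$. Abbreviate
$$\theta=\eta^2L^2,\qquad W=32\zeta^2+8\sigma^2+L^2\mu^2d,\qquad J=8K/h+8K^2\epsilon'\kappa,$$
$$Q=(\rho/2+80\rho^2\theta K/h)W+1920\rho\theta K^2L\mu .$$
The explicit constants in EBB's appendix are
$$\begin{aligned}
c_1&=64\eta^2K^3\rho+2560\rho\theta K(K+\rho/h),\\
c_2&=4\eta^2K^3Q+12\eta^2K^3L,\\
c_3&=640K^3\theta(K+\rho/h)+J\big(16\rho+2560\rho\theta K(K+\rho/h)\big),\\
c_4&=640K^2\theta(KD^2+\rho L^2/h)(K+4\rho)+8K\epsilon'\kappa(3D^2+3\zeta^2+16\rho L^2)\\
&\quad+4KD^2+128\rho L^2/h,\\
c_5&=20K^3\theta\rho W/h+JQ+480K^4\theta L\mu+24K^2\epsilon'\kappa L+8K^2L\mu .
\end{aligned}$$
They print $c_1$ in several slightly different forms, and nothing below depends on the choice. Their Theorem 5.7 assumes

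- (a) $\eta^2\le\min\big\{\frac1{72K^2L},\frac h{96K\rho L^2},\frac{6D^2+6\zeta^2+32\rho L^2}{K^2}\big\}$,
- (b) $\epsilon\le1$,
- (c) $c_3+c_4c_1\le\frac12$.

It asserts, with probability $1-\Delta$, that
$$\mathcal G_T\le\frac{4\Phi}{\eta KT}+\frac\eta{2K}(c_4c_2+c_5).\tag{1}$$

We make four repairs.

- **(R1)** Replace $\eta/(2K)$ by $2/K^2$. The last step of EBB's proof divides by $\eta K/4$ but omits to divide the residual.
- **(R2)** Replace $\rho$ by $\lambda$ in the residual. This changes nothing when $\nu\le d$.
- **(R3)** Require $\eta L\rho\le1/32$. This follows from (c) when $\nu\ge d$. EBB treat different clients' estimates as independent, although the directions are shared.
- **(R4)** Require $L\mu\le1$. EBB use the bias bound $L\mu$ where its square is needed. Writing $L^2\mu^2$ for $L\mu$ in the constants would serve equally well.

**Corollary 4.8 (EBB's main theorem, repaired).** Assume 4.1–4.4, (a)–(c), $\eta L\rho\le1/32$ and $L\mu\le1$. Let $\tilde c_j$ be $c_j$ with $\rho$ replaced by $\lambda$. Then, with no exceptional event,
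$$\mathcal G_T\le\frac{4\Phi}{\eta KT}+\frac2{K^2}(\tilde c_4\tilde c_2+\tilde c_5).$$

**Proposition 4.9.** Statement (1) is false, and so is Theorem 5.9 of EBB. Corollary 4.8 becomes false if any one of (R1)–(R4) is omitted.

## 5. Conclusion

Robust aggregation of shared finite differences can be analyzed with second moments alone. The ratio $d/\nu$ affects the learning rate and the terms that vanish with it, but not the error floor. An adversary who uses the shared seed to predict the directions of later global epochs is outside both our analysis and EBB's.

## A. Proofs

### A.1 Proof of Theorem 4.6

*Sketch of proof.* Lemma A.1 compares a report with a gradient at a randomly shifted point. Lemma A.2 turns this comparison into four linear inequalities for the local drift, and Lemma A.3 bounds the descent in one global epoch. We state the lemmas, deduce the theorem, and then prove them.

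For a matrix $Z=(z_1,\dots,z_\nu)$ of independent directions, define the linear map
$$V\psi=\frac d{2\nu}\big(\psi(z_r)-\psi(-z_r)\big)_{r\le\nu}.$$

**Lemma A.1 (One step).** Fix $\psi\in C^1(\mathbb R^d)$ and let $q^2=\mathbb E\|\nabla\psi(u)\|^2$. Then
$$\mathbb E[ZV\psi]=\mathbb E\nabla\psi(u),\qquad\operatorname{Var}(ZV\psi)\le\mathbb E\|V\psi\|^2\le\rho q^2,\qquad\mathbb E\big[\|Z\|^2\|V\psi\|^2\big]\le8\lambda q^2 .$$

Now fix a global epoch $t$ and condition on everything before it. Write $w=w_t$ and $a=\|\nabla F(w)\|$. Set
$$\psi^i_\ell(x)=\begin{cases}f^i_\ell(w^i_\ell+\mu x)/\mu,&\mu>0,\\ \langle\nabla f^i_\ell(w^i_\ell),x\rangle,&\mu=0.\end{cases}$$
In both cases $v^i_\ell=V_\ell\psi^i_\ell$, where $V_\ell$ is the map associated with $Z_\ell$.

Draw $u$ and a uniform index $I\in\mathcal H$, independently of each other and of the algorithm. Put
$$g^i_\ell=\nabla\psi^i_\ell(u)=\nabla f^i_\ell(w^i_\ell+\mu u),\qquad p^i_\ell=\nabla F_i(w^i_\ell+\mu u),\qquad\xi^i_\ell=g^i_\ell-p^i_\ell .$$
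With the norm $\|x\|_{\mathbb E}=(\mathbb E\|x\|^2)^{1/2}$, define
$$\begin{aligned}
S&=\max_{\ell\le K}\|g^I_\ell-\bar g_\ell\|_{\mathbb E},&A&=\max_{\ell\le K}\|\bar p_\ell-\nabla F(w)\|_{\mathbb E},\\
Y&=\max_{\ell\le K+1}\|w^I_\ell-\bar w_\ell\|_{\mathbb E},&X&=\max_{\ell\le K+1}\|\bar w_\ell-w\|_{\mathbb E}.
\end{aligned}$$
Thus $S$ and $Y$ are the spreads of the gradients and of the models, while $A$ and $X$ are the displacements of their averages. All four are finite, by induction on $\ell$ using Lemma A.1 and Assumptions 4.1 and 4.2. Finally, let $\beta=2\eta\sqrt{KM}$, so that $\eta(K+\sqrt{K\lambda})\le\beta$.

**Lemma A.2 (Drift).**
$$S\le s+LY,\qquad A\le L\mu+DY+LX,\qquad Y\le\beta S,\qquad X\le\beta(a+A)+2\eta\sigma\sqrt{K\lambda/h}.$$

**Lemma A.3 (Descent).**
$$\frac{\mathbb EF(w_{t+1})-F(w)}{\eta K}\le-a^2+a(A+\sqrt\kappa S)+\frac{LX^2}{\eta K}+8\eta KL\kappa\lambda S^2 .$$

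*Proof of Theorem 4.6.* The condition $\eta LM\le1/32$ gives
$$\eta KL\le\tfrac1{32},\qquad L\beta\le\tfrac1{16},\qquad\frac{L\beta^2}{\eta K}\le\tfrac18 .$$
Let $P=L\mu+(\sqrt\kappa+D\beta)S$. Lemma A.2 yields $A+\sqrt\kappa S\le P+LX$. After absorbing the terms $L\beta S$ and $L\beta X$, it also yields
$$S\le\tfrac{16}{15}s,\qquad X\le\tfrac{16}{15}\big(\beta a+\beta P+2\eta\sigma\sqrt{K\lambda/h}\big).$$
Since $(x_1+x_2+x_3)^2\le2x_1^2+4x_2^2+4x_3^2$ and $(16/15)^2\le7/6$, we get
$$\frac54\cdot\frac{LX^2}{\eta K}\le\frac38a^2+\frac34P^2+24\,\eta L\lambda\frac{\sigma^2}h .$$
Young's inequality gives $aP\le\frac13a^2+\frac34P^2$ and $aLX\le\eta KLa^2+\frac{LX^2}{4\eta K}$. Insert these three bounds into Lemma A.3. Since $\frac38+\frac13+\frac1{32}<\frac34$,
$$\frac{\mathbb EF(w_{t+1})-F(w)}{\eta K}\le-\frac{a^2}4+\frac32P^2+24\,\eta L\lambda\frac{\sigma^2}h+8\eta KL\kappa\lambda S^2 .$$
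Here $P^2\le2L^2\mu^2+4(\kappa+4\eta^2KMD^2)S^2$ and $S^2\le\frac76s^2$. Multiply by $4$, take total expectations and average over $t$. The left side telescopes, and $F\ge F^\star$ gives the theorem. ∎

*Proof of Lemma A.1.* Let $\phi(z)=\frac d2(\psi(z)-\psi(-z))$. By symmetry and Proposition 4.5,
$$\mathbb E[z\phi(z)]=d\,\mathbb E[z\psi(z)]=\mathbb E\nabla\psi(u),\qquad\mathbb E\phi(z)^2\le d^2\operatorname{Var}(\psi(z))\le dq^2 .$$
The vector $ZV\psi$ is the average of $\nu$ independent copies of $z\phi(z)$. Also $\|V\psi\|^2=\nu^{-2}\sum_r\phi(z_r)^2$. This proves the first two claims.

For the third, let $Z'$ be $Z$ with column $r$ deleted. Then $\|Z\|^2\le1+\|Z'\|^2$, and $Z'$ is independent of $z_r$. Summing over $r$ gives
$$\mathbb E\big[\|Z\|^2\|V\psi\|^2\big]\le(1+\mathbb E\|Z'\|^2)\,\rho q^2 .$$
We may obtain $Z'$ by normalizing the columns of a standard Gaussian $d\times(\nu-1)$ matrix $N$. Then $\mathbb E[N\mid Z']=\chi Z'$, where $\chi$ is the mean length of a Gaussian column. Comparison with the $\ell_1$ norm gives $\chi\ge\sqrt{2d/\pi}$. By Jensen's inequality and Proposition 4.5,
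$$\mathbb E\|Z'\|^2\le\frac{\mathbb E\|N\|^2}{\chi^2}\le\frac{2(d+\nu)}{2d/\pi}=\pi(1+1/\rho).$$
Finally, $(1+\pi)\rho+\pi\le8\lambda$. ∎

*Proof of Lemma A.2.* Condition on $u$, $I$ and the steps before $\ell$. The noises $\xi^i_\ell$ are then independent across clients and centered, with second moments at most $\sigma^2$. Hence, for $k\le K$,
$$\|\bar\xi_\ell\|_{\mathbb E}\le\sigma/\sqrt h,\qquad\Big\|\sum_{\ell\le k}\bar\xi_\ell\Big\|_{\mathbb E}\le\sigma\sqrt{K/h}.\tag{2}$$

Let $y=\bar w_\ell+\mu u$. The mean minimizes the mean squared distance, so $\|g^I_\ell-\bar g_\ell\|_{\mathbb E}\le\|g^I_\ell-\nabla F(y)\|_{\mathbb E}$. Write
$$g^I_\ell-\nabla F(y)=\big(p^I_\ell-\nabla F_I(y)\big)+\big(\nabla F_I(y)-\nabla F(y)\big)+\xi^I_\ell .$$
The first term has norm at most $LY$. The other two are orthogonal, so their sum has norm at most $s$. This bounds $S$.

Assumption 4.4 at the points $w^i_\ell+\mu u$ gives $\|\bar p_\ell-\nabla F(y)\|_{\mathbb E}\le DY$. Smoothness gives $\|\nabla F(y)-\nabla F(w)\|_{\mathbb E}\le LX+L\mu$. This bounds $A$.

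Next, let $\psi_\ell$ be either $\bar\psi_\ell$ or $\psi^I_\ell-\bar\psi_\ell$. It is determined by $I$, the mini-batches up to step $\ell$ and the directions before step $\ell$, all of which are independent of $Z_\ell$. By Lemma A.1, the vectors $Z_\ell V_\ell\psi_\ell-\mathbb E_u\nabla\psi_\ell(u)$ are martingale differences, and hence orthogonal. The variance bound of that lemma and Jensen's inequality give
$$\Big\|\sum_{\ell\le k}Z_\ell V_\ell\psi_\ell\Big\|_{\mathbb E}\le\Big\|\sum_{\ell\le k}\nabla\psi_\ell(u)\Big\|_{\mathbb E}+\sqrt{K\lambda}\,\max_{\ell\le K}\|\nabla\psi_\ell(u)\|_{\mathbb E}.\tag{3}$$
For $\psi_\ell=\psi^I_\ell-\bar\psi_\ell$, the left side is $\|w^I_{k+1}-\bar w_{k+1}\|_{\mathbb E}/\eta$. Therefore $Y\le\eta(K+\sqrt{K\lambda})S\le\beta S$.

For $\psi_\ell=\bar\psi_\ell$, the left side is $\|\bar w_{k+1}-w\|_{\mathbb E}/\eta$. Here $\nabla\psi_\ell(u)=\bar p_\ell+\bar\xi_\ell$ and $\|\bar p_\ell\|_{\mathbb E}\le a+A$. By (2),
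$$X/\eta\le K(a+A)+\sigma\sqrt{K/h}+\sqrt{K\lambda}\,\big(a+A+\sigma/\sqrt h\big).$$
Since $\lambda\ge1$, this is the last claim. ∎

*Proof of Lemma A.3.* Let $e_\ell=R(v^1_\ell,\dots,v^n_\ell)-\bar v_\ell$. Then
$$w_{t+1}-w=-\eta\sum_\ell Z_\ell(\bar v_\ell+e_\ell)=(\bar w_{K+1}-w)-\eta\sum_\ell Z_\ell e_\ell .$$
Whatever the adversary sends, Definition 2.2 gives the pointwise bound
$$\|e_\ell\|^2\le\frac\kappa h\sum_{i\in\mathcal H}\|V_\ell(\psi^i_\ell-\bar\psi_\ell)\|^2 .$$
Applying Lemma A.1 conditionally on the $\psi^i_\ell$, we obtain
$$\mathbb E\|e_\ell\|^2\le\kappa\rho S^2,\qquad\mathbb E\|Z_\ell e_\ell\|^2\le8\kappa\lambda S^2 .$$
Since $\mathbb E[zz^\top]$ is $1/d$ times the identity, $\mathbb E\|Z_\ell^\top\nabla F(w)\|^2=a^2/\rho$. Cauchy–Schwarz now gives
$$\mathbb E\big|\langle\nabla F(w),Z_\ell e_\ell\rangle\big|\le\|Z_\ell^\top\nabla F(w)\|_{\mathbb E}\,\|e_\ell\|_{\mathbb E}\le a\sqrt\kappa\,S .$$
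For the honest part, Lemma A.1 and $\mathbb E\bar\xi_\ell=0$ give
$$\mathbb E\langle\nabla F(w),Z_\ell\bar v_\ell\rangle=\mathbb E\langle\nabla F(w),\bar p_\ell\rangle\ge a^2-aA .$$
Moreover, $\frac12\mathbb E\|w_{t+1}-w\|^2\le X^2+8\eta^2K^2\kappa\lambda S^2$. Substitute the last three estimates into the smoothness inequality
$$F(w_{t+1})\le F(w)+\langle\nabla F(w),w_{t+1}-w\rangle+\tfrac L2\|w_{t+1}-w\|^2 .\qquad∎$$

### A.2 Proof of Theorem 4.7

The lemmas require no condition on $\eta$, and we may take $D=L$ and $\zeta=G$. We have $\|g^i_\ell\|_{\mathbb E}\le\Gamma$ for every honest $i$. Hence $S\le\Gamma$ and $\|\bar g_\ell\|_{\mathbb E}\le\Gamma$, and (3) gives $X,Y\le\beta\Gamma$. By Lemma A.2 and $\eta LK\le1/16$,
$$A^2\le2L^2\mu^2+8L^2\beta^2\Gamma^2\le2L^2\mu^2+2\eta LM\Gamma^2 .$$
Also $a(A+\sqrt\kappa S)\le\frac12a^2+A^2+\kappa\Gamma^2$ and $LX^2/(\eta K)\le4\eta LM\Gamma^2$. The right side of Lemma A.3 is therefore at most
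$$-\tfrac12a^2+\kappa\Gamma^2+2L^2\mu^2+\eta L(6M+8K\kappa\lambda)\Gamma^2 .$$
Multiply by $2$ and telescope. ∎

### A.3 Proof of Corollary 4.8

Condition (c) implies $640K^4\eta^2L^2\le\frac12$, so $\eta LK\le1/32$. Together with $\eta L\rho\le1/32$, this allows us to apply Theorem 4.6. Since $M\le K\lambda$ and $L\mu\le1$, its residual is at most
$$31\lambda\kappa s^2+\frac{3\lambda s^2}{Kh}+12L\mu+112\,\eta^2K^2\lambda D^2s^2 .$$
Now use $\epsilon'\ge1$, $\tilde Q\ge4\lambda s^2$, $\tilde c_2\ge4\eta^2K^3\tilde Q$, $\tilde c_4\ge4KD^2$ and $\tilde c_5\ge J\tilde Q+8K^2L\mu$. They give
$$\frac2{K^2}(\tilde c_4\tilde c_2+\tilde c_5)\ge64\lambda\kappa s^2+\frac{64\lambda s^2}{Kh}+16L\mu+128\,\eta^2K^2\lambda D^2s^2 .$$
The claim follows term by term. ∎

### A.4 Proof of Proposition 4.9

In all three examples $K=L=1$, $\sigma=0$ and $\Delta=\frac12$, and we let an integer $m$ tend to infinity. Each example satisfies (a)–(c) and EBB's assumptions as printed for large $m$.

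**Statement (1), and repairs (R1) and (R2).** Take $d=1$, $n=3$ and $b=1$, with the coordinate-wise median. The median of three numbers lies between any two of them, so this rule is $(1,1)$-robust for every $\nu$. The honest losses are
$$F_1(w)=20\sqrt{400+(w-20)^2},\qquad F_2(w)=20\sqrt{400+(w+20)^2}.$$
Assign $F_3=F$ to the Byzantine client. The assumptions hold with $D=1$ and $\zeta=G=20$.

Start at $w_1=20$, and let the Byzantine client always send zero. By symmetry, client 1 also sends zero. The model never moves, and on every sample path
$$\mathcal G_T=F'(20)^2=80 .$$
Take $\eta=\mu=1/m$ and $T=\nu=m^2$. Then $\epsilon,c_1,c_2,c_3\to0$ and $c_5\to24$, while $c_4$ and the $\tilde c_j$ stay bounded. Also $4\Phi/(\eta T)\to0$.

The right side of (1) thus tends to $0$, whether we use $c_j$ or $\tilde c_j$. This refutes (1) and shows that (R1) is needed. The right side of EBB's Theorem 5.9 also tends to $0$, because its residual is $\eta$ times a bounded quantity. With (R1) but without (R2), the bound tends to $48<80$.

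**Repair (R3).** Take $b=0$, the mean as aggregation rule, and $F_i(w)=\frac12\|w\|^2$. Then $\kappa=\zeta=D=0$. Let
$$\mu=0,\quad h=\nu=m,\quad d=200m,\quad\eta=\tfrac1{100},\quad T=400,\quad\|w_1\|=1 .$$
We have $c_3\to0.064$, $c_4\to0$ and $c_5=0$, while $c_1$ and $c_2$ stay bounded. The claimed bound tends to $\frac12$.

The vector $d\langle w,z\rangle z$ has mean $w$ and variance $(d-1)\|w\|^2$. Taking expectations over all randomness,
$$\mathbb E\|w_{t+1}\|^2=\Big((1-\eta)^2+\eta^2\frac{d-1}\nu\Big)\mathbb E\|w_t\|^2\ge\mathbb E\|w_t\|^2 .$$
Hence $\mathcal G_T\ge1$.

**Repair (R4).** Take $b=0$, the mean as aggregation rule, $d=1$ and $\mu=200$. Let
$$F_i(w)=(\mu/\pi)^2\big(1+\sin(\pi w/\mu)\big),\qquad w_1=0 .$$
Then $\kappa=\zeta=0$ and $D=1$. All finite differences vanish by periodicity, so $\mathcal G_T=\mu^2/\pi^2>4000$.

Take $\eta=1/m$ and $T=\nu=h=m^2$. Then $c_1,c_3,\tilde c_2\to0$ and $\tilde c_5\to8\mu$, while $c_4$ and $\tilde c_4$ stay bounded. The claimed bound tends to $16\mu=3200$. ∎

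### A.5 Proof of Proposition 4.5, Part 2

By $C^1$ approximation on the ball, it suffices to treat a polynomial $\psi$. On the sphere, $\psi$ agrees with a finite sum $U=\sum_kH_k$ of homogeneous harmonic polynomials of degree $k$. These are mutually orthogonal on the sphere (Axler et al., 2001, Chapter 5).

Apply the divergence theorem to $\psi\nabla U$ and to $U\nabla U$. Euler's identity $\langle\nabla H_k(z),z\rangle=kH_k(z)$ gives
$$\mathbb E\langle\nabla\psi(u),\nabla U(u)\rangle=\mathbb E\|\nabla U(u)\|^2=d\sum_kk\,\mathbb EH_k(z)^2\ge d\operatorname{Var}(\psi(z)).$$
The first equality and Cauchy–Schwarz imply $\mathbb E\|\nabla U(u)\|^2\le\mathbb E\|\nabla\psi(u)\|^2$. ∎
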